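# Honest Tests in Monotone Function Problems: Attaining the Power Envelope in the Mean at Every Monotone Function

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study tests and confidence sets for the value $\psi(z)$ of a monotone function of $d$ covariates. They are required to be honest, meaning that their level holds for every monotone function and every sample size. The response follows a known regular one-parameter family with monotone likelihood ratio, $\psi$ takes values in a known compact interval, and the design density is continuous and positive. We compute the power envelope for hypothesized values at distance of order $n^{-1/(d+2)}$ from $\psi(z)$. We then construct one honest two-sided test whose power converges to the envelope, in the mean over $z$, for every monotone $\psi$. Neither smoothness nor continuity of $\psi$ is assumed. The resulting confidence sets, which need not be intervals, attain the smallest possible limit of the scaled average expected length at all monotone functions simultaneously. Convergence in the mean cannot be replaced by convergence almost everywhere: for $d=1$, no honest test attains the envelope at almost every $z$ for every monotone $\psi$.

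*Key words:* asymptotic efficiency, contiguity, expected length, honest confidence sets, local alternatives, monotone response model, non-regular problems, power envelope

## 1. Introduction and background

Banerjee & Wellner (2001) and Banerjee (2007) showed that the likelihood ratio statistic for a hypothesis $\psi(z)=\theta$ about a monotone function has a parameter-free limit law when $\psi$ is smooth with non-zero derivative at $z$. Banerjee (2005) found its limit law under perturbations of $\psi$ whose height and width are of order $n^{-1/3}$. He also identified the null function nearest to a fixed alternative. In regular models, such calculations lead to an efficiency theory: local power has an upper bound, and a single procedure attains it whatever the true parameter. This paper develops such a theory for monotone functions.

The level must be specified with care. Those perturbations of Banerjee (2005) that vanish at $z$ belong to the null hypothesis, and calibration at a fixed smooth function gives no guarantee for them. We require the level to hold over all monotone functions, and call such procedures *honest*.

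The closest earlier result is due to Cai, Low & Xia (2013). In Gaussian models with $d=1$, they constructed an honest interval whose expected length, at every monotone function, is within a constant factor of the least possible at that function. Their bound is non-asymptotic, with factor 14.40 at the 95% level in white noise. Armstrong & Kolesár (2018), following Pratt (1961), found the honest set of least expected length at one prespecified function, for Gaussian models and convex classes. Dümbgen (2003) obtained sharp constants for simultaneous bands under smoothness conditions, and Armstrong (2015) obtained adaptive minimax rates for tests at a point. For $d\ge2$, Deng, Han & Zhang (2021) gave intervals that are asymptotically valid at fixed smooth functions.

We ask whether one honest procedure can do as well, with factor one, as the honest procedure tailored to the true function. On average over $z$, it can, and monotonicity is the only regularity of the function that is needed.

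### The framework

Let $\{p(x,\theta):\theta\in\Theta\}$ be a known family of densities on a common subset of $\mathbb R$, with $\Theta$ an open interval. Fix a non-degenerate compact interval $J\subset\Theta$. Let $\mathcal M$ be the class of functions $\psi:[0,1]^d\to J$ that are non-decreasing in each coordinate. We observe i.i.d. pairs $(X_i,Z_i)$, $i\le n$. Here $Z_i$ has an unknown density $p_Z$ on $[0,1]^d$, and given $Z_i$ the response $X_i$ has density $p(\cdot,\psi(Z_i))$. Write $\dot l=\partial\log p/\partial\theta$ and $I(\theta)=E_\theta\dot l(X,\theta)^2$.

Fix $\alpha\in(0,1)$. A procedure assigns to each $z\in(0,1)^d$ a set $C_n(z)\subset J$, jointly measurably and possibly with randomization. Its test rejects $\psi(z)=\theta$ when $\theta\notin C_n(z)$. It is honest if
$$P_\psi\{\psi(z)\in C_n(z)\}\ge1-\alpha\qquad\text{for all }n,\ z\text{ and }\psi\in\mathcal M .$$

### Assumptions

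- **(A1)** For each $x$, $p(x,\theta)$ is positive and continuously differentiable in $\theta$. For each $\theta$, $\dot l(x,\theta)$ is non-decreasing in $x$.
- **(A2)** $E_\theta X=\theta$, and $v=\sup_{\theta\in J}\operatorname{Var}_\theta X<\infty$.
- **(A3)** $I>0$ on $J$, and $E_\eta|\dot l(X,\theta)|^3$ is bounded for $(\eta,\theta)$ near the diagonal of $J^2$.
- **(A4)** $p_Z$ is continuous and positive on $[0,1]^d$.

These assumptions are in force throughout. They cover regular one-parameter exponential families parametrized by the mean. Examples are normal regression with known variance, Poisson and binary regression, and current status data with $J\subset(0,1)$.

### The efficiency problem

Put $r=n^{-1/(d+2)}$. The error probability of the second kind and the scaled expected length are
$$\beta_n(\psi,z,h)=P_\psi\{\psi(z)+hr\in C_n(z)\},\qquad L_n(\psi,z)=r^{-1}E_\psi|C_n(z)|=\int_{\mathbb R}\beta_n(\psi,z,h)\,dh,$$
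where $|\cdot|$ is Lebesgue measure.

Call $z\in(0,1)^d$ a *regular point* of $\psi$ if $\psi$ is differentiable there, and write $\kappa=(\kappa_1,\dots,\kappa_d)$ for the gradient. A coordinatewise monotone function is measurable and Fréchet differentiable almost everywhere (Lebesgue's theorem for $d=1$; Chabrillac & Crouzeix, 1987). Let $\zeta$ be standard normal with distribution function $\Phi$, and let $u_\alpha=\Phi^{-1}(1-\alpha)$. At a regular point define
$$a=\left\{\frac{(d+2)!\,\kappa_1\cdots\kappa_d}{2I(\psi(z))p_Z(z)}\right\}^{1/(d+2)},\qquad \beta^*(\psi,z,h)=\Phi\Big(u_\alpha-(|h|/a)^{(d+2)/2}\Big),$$
with $\beta^*=0$ if $a=0$. Then
$$L^*(\psi,z):=\int\beta^*\,dh=c_\alpha a,\qquad c_\alpha=2E(\zeta+u_\alpha)_+^{2/(d+2)} .$$
Since $\int\kappa_j\,dz\le|J|$ for each $j$, the function $L^*$ is integrable in $z$. Finally, put
$$\Delta_n(\psi,z)=\int|\beta_n(\psi,z,h)-\beta^*(\psi,z,h)|\,dh .$$
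A procedure is *efficient at* $(\psi,z)$ if $\Delta_n(\psi,z)\to0$.

Section 2 shows that $1-\beta^*$ bounds the limiting power of every honest test. Section 3 contains the main result, theorem 3: one honest procedure satisfies $\int\Delta_n(\psi,z)\,dz\to0$ for every $\psi\in\mathcal M$. Its tests are two-sided, although $\beta^*$ involves the one-sided quantile $u_\alpha$. Section 4 shows, for $d=1$, that efficiency at almost every $z$ for every $\psi$ is impossible. Section 5 contains some comments.

Below, $c$ and $C$ denote positive constants that depend only on the family, $J$, $p_Z$, $d$ and $\alpha$. Inequalities between vectors are coordinatewise, $\|\cdot\|$ is the supremum norm, and integrals in $z$ are over $[0,1]^d$. We often use the identity $nr^{d+2}=1$.

## 2. The power envelope under local alternatives

The least favourable null function is the truncation that appears as a Kullback–Leibler projection in theorem 4 of Banerjee (2005). It also appears in example 1 of Cai et al. (2013).

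**Theorem 1**

*Let $C_n$ be honest and $\psi\in\mathcal M$. At every regular point $z$,*
$$\liminf_n\beta_n(\psi,z,h)\ge\beta^*(\psi,z,h)\qquad\text{for all }h\ne0 .$$
*Consequently,*
$$\Delta_n=L_n-L^*+o(1),\qquad \int\Delta_n\,dz=\int L_n\,dz-\int L^*dz+o(1).\tag{1}$$
*In particular, $\liminf L_n\ge L^*$ and $\liminf\int L_n\,dz\ge\int L^*dz$.*

*Proof.* For the first assertion we may assume that all $\kappa_j>0$. Then $\psi(z)$ is interior to $J$. Take $h<0$; the other case is symmetric. Put $\theta_n=\psi(z)+hr$ and
$$f_n(y)=\psi(y)\wedge\theta_n\ \text{ if }y\le z,\qquad f_n(y)=\psi(y)\ \text{ otherwise}.$$
For large $n$, $f_n\in\mathcal M$ and $f_n(z)=\theta_n$. Hence the test $1\{\theta_n\notin C_n(z)\}$ has level $\alpha$ under $f_n$.

Fix $B>|h|/\min_j\kappa_j$, and let $\mathbf e_j$ be the $j$th unit vector. If $y\le z$ and $y_j\le z_j-Br$, then $\psi(y)\le\psi(z-Br\mathbf e_j)<\theta_n$ for large $n$. So $f_n=\psi$ outside $z+r[-B,B]^d$. On this box,
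$$r^{-1}(\psi-f_n)(z+rt)\to(|h|+\kappa\cdot t)_+1\{t\le0\}$$
uniformly. For $b>0$ and positive $\kappa_j$, repeated integration gives
$$\int_{t\ge0}(b-\kappa\cdot t)_+^2\,dt=\frac{2b^{d+2}}{(d+2)!\,\kappa_1\cdots\kappa_d}.\tag{2}$$
Lemmas 2 and 3 below therefore apply with $g_n=\psi$ and $\sigma^2=(|h|/a)^{d+2}$. This proves the first assertion.

Next, $\Delta_n=L_n-L^*+2\int(\beta^*-\beta_n)_+\,dh$. The last integrand tends to zero and is dominated by $\beta^*$, which is integrable in $h$ and in $(z,h)$. This gives (1). ∎

### Technical lemmas

**Lemma 1**

*The family is stochastically increasing in $\theta$. On $J$, the function $I$ is continuous, and the total variation distance between $p(\cdot,\eta)$ and $p(\cdot,\xi)$ is at most $C|\eta-\xi|$. Uniformly over $\eta,\xi,\xi'\in J$, as $|\xi-\eta|+|\xi'-\eta|\to0$,*
$$E_\eta\dot l(X,\xi)=(\eta-\xi)\{I(\eta)+o(1)\},\qquad E_\eta[\dot l(X,\xi)\dot l(X,\xi')]=I(\eta)+o(1).$$

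*Proof.* For $\xi<\eta$, the ratio $p(x,\eta)/p(x,\xi)=\exp\int_\xi^\eta\dot l(x,u)\,du$ is non-decreasing in $x$. This implies the stochastic ordering.

Both displayed expectations are continuous near the diagonal. For truncated integrands this follows from Scheffé's lemma and bounded convergence, and (A3) makes the truncation error uniformly small. Compactness then gives the second expansion and the continuity of $I$.

Now use $p(x,\eta)-p(x,\xi)=\int_\xi^\eta\dot l(x,u)p(x,u)\,du$. Integrating its absolute value gives the total variation bound. Integrating the identity itself shows that $E_u\dot l(X,u)=0$. Integrating it against $\dot l(x,\xi)$ gives $E_\eta\dot l(X,\xi)=\int_\xi^\eta E_u[\dot l(X,\xi)\dot l(X,u)]\,du$, and hence the first expansion. ∎

The next lemma is a version of theorem 1 of Banerjee (2005) in which both functions may vary with $n$.

**Lemma 2**

*Let $z_n\to z$, and let $f_n,g_n\in\mathcal M$ agree outside a box $z_n+r[-B,B]^d\subset[0,1]^d$. Suppose that $f_n\to\theta_0$ uniformly on this box, and that $r^{-1}(g_n-f_n)(z_n+rt)\to u(t)$ boundedly for almost every $t$. Suppose that $\sigma^2=I(\theta_0)p_Z(z)\int u^2>0$. Then the log-likelihood ratio $\Lambda_n$ of $g_n$ to $f_n$ converges in law to $N(-\sigma^2/2,\sigma^2)$ under $f_n$ and to $N(\sigma^2/2,\sigma^2)$ under $g_n$. The two sequences of laws are mutually contiguous.*

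*Proof.* $\Lambda_n$ is a sum of $n$ independent copies of $Y=\int_{f_n(Z)}^{g_n(Z)}\dot l(X,\xi)\,d\xi$. Put $\delta=(g_n-f_n)(Z)$. By lemma 1 and (A3), under $f_n$ and $g_n$ respectively,
$$E(Y|Z)=\mp\tfrac12\delta^2\{I(\theta_0)+o(1)\},\quad E(Y^2|Z)=\delta^2\{I(\theta_0)+o(1)\},\quad E(|Y|^3|Z)\le C|\delta|^3 .$$
Also $nE\delta^2\to p_Z(z)\int u^2$ and $nE|\delta|^3=O(r)$. Lyapunov's theorem gives the limits, and Le Cam's first lemma gives contiguity. ∎

**Lemma 3**

*In the setting of lemma 2, let $\phi_n$ be tests with $\limsup E_{f_n}\phi_n\le\alpha$. Then $\limsup E_{g_n}\phi_n\le\Phi(\sigma-u_\alpha)$. If $E_{g_n}\phi_n\to\Phi(\sigma-u_\alpha)$, then $\phi_n-\phi_n^*\to0$ in probability under $f_n$, where $\phi_n^*=1\{\Lambda_n>\lambda\}$ and $\lambda=\sigma u_\alpha-\sigma^2/2$.*

*Proof.* We have $E_{f_n}\phi_n^*\to\alpha$, $E_{g_n}\phi_n^*\to\Phi(\sigma-u_\alpha)$ and
$$E_{g_n}(\phi_n^*-\phi_n)=e^\lambda E_{f_n}(\phi_n^*-\phi_n)+E_{f_n}\big[|\phi_n^*-\phi_n|\,|e^{\Lambda_n}-e^\lambda|\big].$$
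Both claims follow, because the limit law of $\Lambda_n$ has no atom at $\lambda$. ∎

## 3. Attaining the envelope

A small part of the sample is used to estimate the alternative, and the rest is used to test against that estimate. At a regular point the estimate can be accurate to a small multiple of $r$, because it may use a window much wider than $r$. The level does not depend on its accuracy.

Choosing a test by data splitting is an old idea (Cox, 1975; see also Wasserman, Ramdas & Balakrishnan, 2020), and for $d=1$ our weights have the one-sided triangular form used by Dümbgen (2003). The main difficulty is that the permissible window depends on an unknown modulus of differentiability.

### A preliminary interval

For $j\ge0$, let $N_j^\pm$ and $\bar X_j^\pm$ be the number and the mean response of the observations with $i>n/2$ and $Z_i\in z\pm[0,2^{-j}r]^d$. Put
$$S_n(z)=J\cap\bigcap_{j\ge0}\left[\bar X_j^--\Big(\frac{2^{j+2}v}{\alpha N_j^-}\Big)^{1/2},\ \bar X_j^++\Big(\frac{2^{j+2}v}{\alpha N_j^+}\Big)^{1/2}\right],$$
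where an empty box imposes no constraint. Given the design, the mean of $\bar X_j^-$ is at most $\psi(z)$ and that of $\bar X_j^+$ is at least $\psi(z)$. By Chebyshev's inequality, $S_n(z)$ misses $\psi(z)$ with conditional probability at most $2\sum_j\alpha2^{-j-2}=\alpha$.

### The procedures $C_n^{(k)}$

Fix an integer $k\ge2$ and put $m=\lfloor n/k\rfloor$. Regress $X_i$ on $(1,Z_i-z)$ by least squares, using the $i\le m$ with $\|Z_i-z\|\le k^5r$. Call the intercept $\hat\theta$ and the slope $\hat b$; both are set to zero if the fit is not unique. Put $\hat\kappa_j=(\hat b_j)_++1/k$.

Call $\theta\in J$ *near* if $|\theta-\hat\theta|\le kr$. A value that is not near belongs to $C_n^{(k)}(z)$ exactly when it belongs to $S_n(z)$. For a near value, let $s=1$ if $\hat\theta\ge\theta$ and $s=-1$ otherwise, and put
$$\hat h=\frac{|\hat\theta-\theta|}{r}-\frac2k,\qquad w(t)=(\hat h-\hat\kappa\cdot t)_+1\{t\ge0\},\qquad w_i=w\Big(\frac{s(z-Z_i)}r\Big),$$
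$$T=s\sum_{i>m}w_i\,\dot l(X_i,\theta).$$
Let $t_\alpha$ be the smallest $t$ with $P(T>t)\le\alpha$ when the weights are held fixed and the $X_i$, $i>m$, are i.i.d. from $p(\cdot,\theta)$. The near value $\theta$ belongs to $C_n^{(k)}(z)$ exactly when $T\le t_\alpha$.

Note that $w\le k$ and that $w$ vanishes outside $[0,k^2]^d$. Thus $C_n^{(k)}(z)$ depends only on observations with $\|Z_i-z\|\le k^5r$.

### Choosing $k$ from the data

The lengths of these sets are observable. We choose, at $z$, the $k$ that gives the shortest sets away from $z$. Let $\bar k=\max(2,\lfloor\log n\rfloor)$ and $\rho=\bar k^5r$. For $2\le k\le\bar k$, put
$$\ell_k(y)=\min\{r^{-1}|C_n^{(k)}(y)|,\,4\bar k\},\qquad V_k(z)=\int_{\|y-z\|>2\rho}\ell_k(y)\,dy .$$
Let $U_2,\dots,U_{\bar k}$ be independent uniform variables on $[0,1]$, independent of the data. Define
$$\hat k(z)=\mathop{\rm argmin}_{2\le k\le\bar k}\{V_k(z)+r^{1/2}U_k\},\qquad \hat C_n(z)=C_n^{(\hat k(z))}(z),$$
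with ties broken by the smallest index. The random perturbation stabilizes the minimizer, as in Hannan (1957).

Theorem 2 describes the procedures $C_n^{(k)}$, and theorem 3 describes $\hat C_n$. A superscript $(k)$ marks quantities belonging to $C_n^{(k)}$.

**Theorem 2**

*(i) Each $C_n^{(k)}$ is honest, even conditionally on $Z_1,\dots,Z_n$.*

*(ii) For every $\psi\in\mathcal M$ and every regular point $z$,*
$$\lim_{k\to\infty}\limsup_n\Delta_n^{(k)}(\psi,z)=0 .$$
*The same holds for $\int\Delta_n^{(k)}(\psi,z)\,dz$.*

*(iii) Suppose that $\psi(y)=\psi(z)+\kappa\cdot(y-z)+O(\|y-z\|^{1+\gamma})$ at a regular point $z$, for some $\gamma>0$. Then $C_n^{(\bar k)}$ is efficient at $(\psi,z)$, and $\beta_n^{(\bar k)}(\psi,z,h)\to\beta^*(\psi,z,h)$ for every $h\neq0$.*

*Proof of theorem 2.* Let $\theta=\psi(z)$, and condition on the design and on $X_1,\dots,X_m$. This determines whether $\theta$ is near, and it fixes $s$ and the weights.

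If $\theta$ is not near, it is excluded with probability at most $\alpha$, since $S_n(z)$ uses only indices $i>n/2\ge m$. If it is near and $s=1$, then $w_i>0$ implies $Z_i\le z$ and hence $\psi(Z_i)\le\theta$. As $T$ is non-decreasing in each $X_i$, stochastic ordering gives $P(T>t_\alpha)\le\alpha$. The case $s=-1$ is symmetric. This proves (i).

Now fix a regular point $z$ and a sequence $k=k_n$ with $2\le k\le\bar k$ for large $n$. Assume that
$$k\epsilon_n\to0,\qquad\epsilon_n=r^{-1}\sup_{\|y-z\|\le k^5r}|\psi(y)-\psi(z)-\kappa\cdot(y-z)| .\tag{3}$$
This holds for constant $k$. It also holds for $k=\bar k$ under the hypothesis of (iii). Define
$$G=\{|\hat\theta-\psi(z)|\le r/k,\ \|\hat b-\kappa\|\le1/k\},\qquad R_n(z)=r^{-1}\sup_{\theta\in S_n(z)}|\theta-\psi(z)|,$$
with $R_n(z)=0$ if $S_n(z)$ is empty, and put
$$a_k=\left\{\frac{(d+2)!\prod_j(\kappa_j+2/k)}{2(1-1/k)I(\psi(z))p_Z(z)}\right\}^{1/(d+2)} .$$

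On $G$, values that are not near lie more than $(k-1)r$ from $\psi(z)$. They therefore contribute at most $2r(R_n-k+1)_+$ to the length. Off $G$, the whole length is at most $2kr+2rR_n\le4kr+2r(R_n-k+1)_+$. Hence
$$L_n^{(k)}\le F_n+2E(R_n-k+1)_+,\tag{4}$$
where
$$F_n=r^{-1}E\big[1_G\,|\{\theta\in C_n^{(k)}(z):\theta\text{ near}\}|\big]+4kP(G^c)\le4k .$$

On $G$, a near value $\psi(z)+hr$ has $|h|\le k+1$. We integrate the bound of lemma 6 over $4/k\le|h|\le k+1$, bound the contribution of $|h|<4/k$ by $8/k$, and apply lemma 5. This gives
$$F_n\le c_\alpha a_k+C/k+o(1).\tag{5}$$

By lemma 4, the last term of (4) tends to zero as $k\to\infty$, uniformly in $n$. Also $a_k\to a$. With (1), this proves the pointwise part of (ii) and the efficiency claim in (iii). For $k=\bar k$ and fixed $h\ne0$, lemmas 5 and 6 give $\limsup\beta_n\le\beta^*$, and theorem 1 completes (iii).

Finally, keep $k$ fixed. Since $F_n\le4k$ and almost every point is regular, the reverse Fatou lemma yields
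$$\limsup_n\int L_n^{(k)}dz\le c_\alpha\int a_k\,dz+\frac Ck+2\sup_nE\int(R_n-k+1)_+\,dz .$$
We have $a_k\le C(1+\sum_j\kappa_j)$, which is integrable. By dominated convergence and lemma 4, the right side tends to $\int L^*dz$ as $k\to\infty$. Now apply (1). ∎

**Theorem 3**

*The procedure $\hat C_n$ is honest, even conditionally on $Z_1,\dots,Z_n$. For every $\psi\in\mathcal M$ it satisfies*
$$\int\!\!\int\Big|P_\psi\{\psi(z)+hr\in\hat C_n(z)\}-\beta^*(\psi,z,h)\Big|\,dh\,dz\to0\tag{6}$$
*and*
$$n^{1/(d+2)}\int E_\psi|\hat C_n(z)|\,dz\to c_\alpha\int\left\{\frac{(d+2)!\prod_j\partial_j\psi(z)}{2I(\psi(z))p_Z(z)}\right\}^{1/(d+2)}dz .\tag{7}$$
*No honest procedure, even one designed for this particular $\psi$, has a smaller lower limit in (7).*

*Proof of theorem 3.* If $\|y-z\|>2\rho$, then $C_n^{(k)}(y)$ uses only observations with $\|Z_i-z\|>\rho$. Condition on the design, on the responses of those observations and on the $U_k$. This fixes $\hat k(z)$, say at $k$. The set $C_n^{(k)}(z)$ uses only the other responses, whose law given the design is unchanged. Honesty now follows from theorem 2(i).

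Put $V_k=\int\ell_k(y)\,dy$ and $\tau=4\bar k(4\rho)^d$. Then $0\le V_k-V_k(z)\le\tau$ for all $k$ and $z$. Let $\mathcal E$ be the event that two of the numbers $V_k+r^{1/2}U_k$ differ by at most $\tau$. Conditioning on the data gives $P(\mathcal E)\le\bar k^2\tau r^{-1/2}$. Since $\tau$ is at most $r$ times a power of $\log n$ for large $n$, we have $\bar kP(\mathcal E)\to0$.

Off $\mathcal E$, $\hat k(z)$ equals the minimizer $k^*$ of $V_k+r^{1/2}U_k$ for every $z$ simultaneously. Therefore, for each $k\le\bar k$,
$$\int\ell_{\hat k(z)}(z)\,dz=V_{k^*}\le V_k+r^{1/2}.$$
On $\mathcal E$, the same integral is at most $4\bar k$.

For all $k\le\bar k$ we have $r^{-1}|C_n^{(k)}(z)|\le2\bar k+2R_n(z)$, and hence
$$r^{-1}|C_n^{(k)}(z)|\le\ell_k(z)+2(R_n(z)-\bar k)_+ .$$
Combining these bounds, for each fixed $k$ and all large $n$,
$$r^{-1}\int E|\hat C_n(z)|\,dz\le\int L_n^{(k)}dz+r^{1/2}+4\bar kP(\mathcal E)+2E\int(R_n-\bar k)_+\,dz .$$
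The last three terms tend to zero, the final one by lemma 4. Let $n\to\infty$ and then $k\to\infty$. By theorem 2(ii), the upper limit of the left side is at most $\int L^*dz$. Theorem 1 now gives (6), (7) and the last assertion. ∎

### Technical lemmas

The first lemma shows that the boundary of the cube and the singular part of $\psi$ contribute nothing to (7).

**Lemma 4**

*For every $\psi\in\mathcal M$, $\sup_nE\int(R_n(z)-B)_+\,dz\to0$ as $B\to\infty$. At each regular point, $\sup_nER_n(z)^2<\infty$.*

*Proof.* Fix $j$ and put $\delta=2^{-j}r$. Let
$$Y^\pm=\min\Big\{|J|,\ \big|\bar X_j^\pm-E(\bar X_j^\pm|Z_1,\dots,Z_n)\big|+\big(2^{j+2}v/(\alpha N_j^\pm)\big)^{1/2}\Big\},$$
with $Y^\pm=|J|$ for an empty box. For $z\in[\delta,1-\delta]^d$, monotonicity gives
$$rR_n(z)\le\psi(z+\delta\mathbf1)-\psi(z-\delta\mathbf1)+Y^-+Y^+,\tag{8}$$
where $\mathbf 1=(1,\dots,1)$. A binomial variable $N$ satisfies $E(N+1)^{-1}\le1/EN$. Hence, with constants depending on $j$,
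$$E(Y^\pm)^2\le C_jE(N_j^\pm+1)^{-1}\le C_j'r^2 .$$
Taking $j=0$ in (8) proves the second claim.

The integral of $\psi(z+\delta\mathbf1)-\psi(z-\delta\mathbf1)$ over $[\delta,1-\delta]^d$ is the difference of the integrals of $\psi$ over $[2\delta,1]^d$ and $[0,1-2\delta]^d$. It is at most $2d\delta|J|$. The rest of the cube has measure at most $2d\delta$, and $rR_n\le|J|$ there. Using $(x-B)_+\le x^2/B$, we obtain
$$E\int(R_n-B)_+\,dz\le4d|J|2^{-j}+C_j''/B .$$
Let $B\to\infty$ and then $j\to\infty$. ∎

**Lemma 5**

*Under (3), $P(G^c)\le C/k^2$ for all large $n$.*

*Proof.* For large $n$ the regression window lies in the cube. Use the regressors $x_i=(1,(Z_i-z)/(k^5r))$. Let $\Gamma=\sum x_ix_i^T$, the sum being over the observations used in the fit, and put $\nu=m(k^5r)^d\ge k^4r^{-2}/2$.

By (A4), $E\Gamma$ has smallest eigenvalue at least $c\nu$, and each entry of $\Gamma$ has mean and variance at most $C\nu$. So, outside an event of probability at most $C/\nu$, the smallest eigenvalue of $\Gamma$ is at least $c\nu/2$ and the fit uses at most $C\nu$ observations.

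Given such a design, $(\hat\theta,k^5r\hat b)$ estimates $(\psi(z),k^5r\kappa)$ with bias at most $Cr\epsilon_n$ and total variance at most $C/\nu\le Cr^2/k^4$. By (3), the bias is eventually below $r/(2k)$. Chebyshev's inequality shows that the error exceeds $r/k$ with probability at most $C/k^2$. An error of at most $r/k$ implies $G$. ∎

**Lemma 6**

*Assume (3). There are numbers $e_n\to0$ such that the following holds for all large $n$. For every outcome of the first $m$ observations in $G$, and every near value $\theta=\psi(z)+hr$ with $|h|\ge4/k$, the conditional probability that $\theta\in C_n^{(k)}(z)$ is at most*
$$\Phi\left(u_\alpha+e_n-(1-e_n)\Big(\frac{|h|-3/k}{a_k}\Big)^{(d+2)/2}\right)+r^{1/2}.$$

*Proof.* All estimates below are uniform in $h$ and in the outcome. On $G$ we have $s=-\operatorname{sign}h$ and
$$1/k\le|h|-3/k\le\hat h\le|h|-1/k,\qquad\kappa_j\le\hat\kappa_j\le\kappa_j+2/k .\tag{9}$$
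If $w(t)>0$ and $n$ is so large that $\epsilon_n\le1/k$, then
$$s\{\psi(z-srt)-\theta\}/r\ge|h|-\kappa\cdot t-\epsilon_n\ge w(t).$$
Thus, whenever $w_i>0$, the value $\eta_i=\theta+srw_i$ lies between $\theta$ and $\psi(Z_i)$. By stochastic ordering, replacing $\psi(Z_i)$ by $\eta_i$ can only increase $P(T\le t_\alpha)$.

Put $W=r^2\sum_{i>m}w_i^2$. Its conditional mean $\bar W$ satisfies
$$\bar W\ge(1-1/k)\{p_Z(z)-o(1)\}\int w^2,$$
and its variance is at most $r^2k^2\bar W$. By (2) and (9),
$$I(\theta)\bar W\ge(1-o(1))\{(|h|-3/k)/a_k\}^{d+2}.\tag{10}$$
In particular, $1/\bar W=O(k^{d+2})$. By Chebyshev's inequality, $W\ge(1-r^{1/2})\bar W$ except with probability $O(rk^{d+4})=o(r^{1/2})$. Fix a design for which this inequality holds.

Consider $T'=rT/\{I(\theta)W\}^{1/2}$. When all parameters equal $\theta$, it has mean 0 and variance 1. Under the parameters $\eta_i$, lemma 1 applies because $|\eta_i-\theta|\le kr\to0$. It gives mean $(1+o(1))\{I(\theta)W\}^{1/2}$ and variance $1+o(1)$.

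In both cases, (A3) and the Berry–Esseen theorem bound the error of the normal approximation by
$$C\sum w_i^3\Big/\Big(\sum w_i^2\Big)^{3/2}\le CkrW^{-1/2}=o(r^{1/2}).$$
The first case shows that the critical value for $T'$ is $u_\alpha+o(1)$. The second case and (10) then give the stated bound. ∎

## 4. Efficiency almost everywhere is impossible

Theorem 2(ii) gives approximate efficiency at every regular point, and theorem 3 gives exact efficiency in the mean. One might expect some better procedure to be exactly efficient almost everywhere. We now show that none is.

**Theorem 4**

*Let $d=1$ and let $C_n$ be honest. There is a Lipschitz function $\psi\in\mathcal M$, with derivative bounded away from zero, such that $C_n$ fails to be efficient at $(\psi,z)$ for all $z$ in a set of positive measure. If $C_n$ satisfies (6) for every function in $\mathcal M$, then $\psi$ can be chosen so that $\limsup_nL_n(\psi,z)=\infty$ on a set of positive measure.*

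We first introduce some notation. Put $\kappa_0=|J|/3$. Let $\mathcal L$ be the class of absolutely continuous functions with $\psi(0)=\min J+|J|/4$ and $\kappa_0/2\le\psi'\le3\kappa_0/2$. It is closed under uniform limits, and its members take values in the middle half of $J$.

Fix $H>0$ and $K\ge8H/\kappa_0$. At sample size $n$, a *cell* is an interval $Q\subset[0,1]$ of length $Kr$, and its *core* is its middle half. The *bump* $b_Q$ is the continuous function that equals $Hr$ on the core, vanishes outside $Q$, and is linear on the two remaining quarters. Put
$$D_n(\psi,z)=\frac2H\int_{H/2}^H\{\beta_n(\psi,z,h)-\beta^*(\psi,z,h)\}_+\,dh\ \le\ \min\{1,\,2\Delta_n(\psi,z)/H\}.$$

Lemma 7 below shows that near efficiency at $\psi$ forces long sets at $\psi+b_Q$. Its proof uses contiguity, which is lost when the number of bumps grows. We get round this by adding bumps in random order and using symmetry.

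*Proof of theorem 4.* If $\Delta_n(\psi,\cdot)$ fails to converge to zero in measure for some $\psi\in\mathcal L$, the first claim holds and the hypothesis of the second fails. So we may assume that
$$\int D_n(\psi,z)\,dz\to0\qquad\text{for every }\psi\in\mathcal L\text{ and }H>0.\tag{11}$$
It suffices to construct $\psi\in\mathcal L$ with $\limsup L_n=\infty$ on a set of positive measure.

*The scheme.* Start from the member of $\mathcal L$ with constant slope $\kappa_0$, and proceed in phases $l=1,2,\dots$. In phase $l$ take $H=l$ and $K=2^{l+3}l/\kappa_0$, and let $\epsilon$ and $n_0$ be given by lemma 7.

A phase consists of steps. Each step selects a sample size $n\ge n_0$ and adds finitely many bumps at that sample size. Cells used in the same phase do not overlap. Phase $l$ therefore changes the slope by at most $4H/K=\kappa_02^{-l-1}$, and all functions that arise belong to $\mathcal L$.

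At the $i$th step overall, $i\ge2$, we take $n$ larger than the preceding sample size $n'$, and so large that $Hr\le2^{-i}(n')^{-2}$. Then everything added after a step with sample size $n$ has supremum at most $n^{-2}$. By lemma 1, these later additions change the law of $n$ observations by at most $C/n$ in total variation. In particular, they change $L_n$ by at most $C$.

*One step.* Let $\psi$ be the current piecewise linear function, and let $\mathcal U$ be the union of the cells used so far in this phase. The phase ends if $|\mathcal U|\ge1/2$. Otherwise, for large $n$, there are $M$ non-overlapping cells of total length at least $1/2$ that avoid $\mathcal U$ and on each of which $\psi$ is linear. Put them in uniformly random order $Q_1,\dots,Q_M$, and set $\psi_j=\psi+b_{Q_1}+\dots+b_{Q_j}$.

For $0\le j<M$, let $g(j)$ be the expectation, over the ordering, of the average of $D_n(\psi_j,\cdot)$ over the core of $Q_{j+1}$. Then $g(0)\le4\int D_n(\psi,z)\,dz$. By (11), we may take $n$ so large that $g(0)\le\epsilon/2$. Let $j^*\ge1$ be the least $j$ with $g(j)>\epsilon/2$, or $j^*=M$ if there is none. Let $e$ be the number of earlier steps of type II in this phase. There are two cases.

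*Type I: $j^*Kr>2^{-e}/8$.* We have $g(j^*-1)\le\epsilon/2$. By Markov's inequality and lemma 7, the inequality
$$L_n(\psi_{j^*},z)\ge(1-\alpha)H/8\tag{12}$$
holds on an expected fraction at least $1/2$ of the core of $Q_{j^*}$. The function $\psi_{j^*}$ is symmetric in $Q_1,\dots,Q_{j^*}$, so the same is true of the union of their cores. Choose an ordering for which (12) holds on at least half of that union. This is at least a quarter of the total length of these cells.

*Type II: $j^*Kr\le2^{-e}/8$.* Then $j^*<M$, so $g(j^*)>\epsilon/2$. The cores of $Q_{j^*+1},\dots,Q_M$ have total length at least $3/16$. By symmetry among these cells, we can choose an ordering for which
$$\int D_n(\psi_{j^*},z)\,dz\ge3\epsilon/32 .\tag{13}$$

In either case, replace $\psi$ by $\psi_{j^*}$ for the chosen ordering, and add $Q_1,\dots,Q_{j^*}$ to $\mathcal U$.

*Every phase ends.* Suppose that some phase does not. It must then contain infinitely many steps of type II, since otherwise all but finitely many of its steps would increase $|\mathcal U|$ by at least a fixed amount. Let $\psi_\infty\in\mathcal L$ be the uniform limit of its functions, and let $\mathcal U_\infty$ be the union of all its cells.

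Consider the function and the set $\mathcal U$ just after a type II step with sample size $n$. Outside $\mathcal U_\infty\setminus\mathcal U$, this function has the same values as $\psi_\infty$, and almost everywhere the same derivative. So (13) and the total variation bound give
$$\int D_n(\psi_\infty,z)\,dz\ge3\epsilon/32-|\mathcal U_\infty\setminus\mathcal U|-C/n .$$
Along the type II steps, the last two terms tend to zero. This contradicts (11).

*Conclusion.* In each phase, type II steps use cells of total length at most $\sum_{e\ge0}2^{-e}/8=1/4$. Type I steps therefore use total length at least $1/4$.

Let $\psi\in\mathcal L$ be the limit after all phases. By (12), for each $l$ there is a set $A_l$ of measure at least $1/16$ such that every $z\in A_l$ satisfies
$$L_n(\psi,z)\ge(1-\alpha)l/8-C$$
for some sample size $n$ used in phase $l$. The points lying in infinitely many $A_l$ form a set of measure at least $1/16$, and $\limsup_nL_n(\psi,z)=\infty$ at each of them. ∎

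### A technical lemma

**Lemma 7**

*Let $d=1$, let $C_n$ be honest, and fix $H>0$ and $K\ge8H/\kappa_0$. There are $\epsilon>0$ and $n_0$ with the following property. Suppose that $n\ge n_0$, that $\psi$ and $\psi+b_Q$ belong to $\mathcal L$, that $\psi$ is linear on the cell $Q$, and that $z$ lies in its core. If $D_n(\psi,z)\le\epsilon$, then $L_n(\psi+b_Q,z)\ge(1-\alpha)H/8$.*

*Proof.* We claim that $\epsilon$ and $n_0$ can be chosen so that, in this situation and for all $h\in[H/2,H]$,
$$\beta_n(\psi,z,h)\le\beta^*(\psi,z,h)+2\epsilon\quad\Longrightarrow\quad P_{\psi+b_Q}\{\psi(z)+hr\in C_n(z)\}\ge\frac{1-\alpha}2 .\tag{14}$$
If $D_n(\psi,z)\le\epsilon$, Markov's inequality shows that the premise of (14) holds for a set of $h$ of measure at least $H/4$. So the claim implies the lemma.

Suppose that the claim is false. Then, along some sequence $n\to\infty$, there are $\psi_n,Q_n,z_n,h_n$ violating (14) with values of $\epsilon$ tending to zero. Pass to a subsequence along which $z_n$, $h_n$, $\psi_n(z_n)$ and $\psi_n'(z_n)$ converge.

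Put $\theta_n=\psi_n(z_n)+h_nr$. Let $f_n$ equal $\psi_n\vee\theta_n$ on $[z_n,1]$ and $\psi_n$ elsewhere. It differs from $\psi_n$ only on an interval with left endpoint $z_n$ and length at most $2Hr/\kappa_0\le Kr/4$. This interval lies in $Q_n$, and $f_n=\theta_n$ on it.

Lemma 2 applies to $f_n$ and $g_n=\psi_n$, and $1-\beta^*(\psi_n,z_n,h_n)\to\Phi(\sigma-u_\alpha)$. The tests $\phi_n=1\{\theta_n\notin C_n(z_n)\}$ have level $\alpha$ under $f_n$. By the premise of (14), they attain the bound of lemma 3. Hence $\phi_n-\phi_n^*\to0$ in probability under $f_n$. Lemma 2 also applies to the pair $\psi_n$, $\psi_n+b_{Q_n}$, with the box $Q_n$. By contiguity, the same convergence holds under $\psi_n+b_{Q_n}$.

The test $\phi_n^*$ involves only responses from the interval just described, and it is non-increasing in each of them. On that interval, $\psi_n+b_{Q_n}\ge\psi_n(z_n)+Hr\ge\theta_n$. Stochastic ordering gives
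$$E_{\psi_n+b_{Q_n}}\phi_n^*\le E_{f_n}\phi_n^*\to\alpha .$$
The probability in (14) therefore has lower limit at least $1-\alpha$, a contradiction. ∎

## 5. Comments

The results put an exact asymptotic price on honesty. For $d=1$ and $\alpha=0.05$, numerical evaluation gives
$$L^*\approx3.85\,\{\psi'(z)/(I(\psi(z))p_Z(z))\}^{1/3}.$$
At a smooth point, the interval based on the Chernoff limit of the maximum likelihood estimator, with known nuisance parameters, has scaled length of the same form. Its constant is $2\times0.998\times4^{1/3}\approx3.17$ (Banerjee, 2007; Groeneboom & Wellner, 2001). Validity over all monotone functions thus costs about 21% in length relative to that interval. Theorem 1 shows that this cost is unavoidable, and theorem 3 shows that nothing more need be paid on average.

Our optimality statements concern a fixed function and hypothesized values approaching $\psi(z)$. These are the alternatives that determine the length of a confidence set. The statements are not uniform in $\psi$. Lemma 7 shows that exact efficiency entails long sets under some contiguous perturbations, much as superefficient estimation entails large local risk (Brown, Low & Zhao, 1997; Banerjee, Durot & Sen, 2019). Coverage holds for all functions and sample sizes regardless.

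Some questions remain. The lower bound applies to intervals, but our sets may be disconnected, and we have not determined the optimal constant among intervals. When $\prod_j\partial_j\psi=0$ almost everywhere, (7) says only that the average length is $o(n^{-1/(d+2)})$. Finally, the window $k^5r$ and the bound $\bar k$ were chosen for the proofs, and we make no claim about efficiency in small samples.
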